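# The Sample Complexity of Memoryless Learning in Noisy Potential Games, with an Application to D2D Channel Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy potential game, a player must judge a trial action from random payoff samples. We ask how many samples per decision are needed to keep the long-run potential within $\epsilon$ of its maximum in every game with $n$ players, $K$ actions each, and potential range at most one. We consider all rules that use only fresh independent samples, treat all moves alike, and accept a non-worsening move with probability at least $1/3$. For fixed $K$, large $n$ and small $\epsilon$, the optimal expected number of samples is $\Theta(n^2/\epsilon^2)$ if the noise is bounded or has exponential tails. It is $\Theta\big(n^2/\epsilon^2+(n/\epsilon)(K^n/\epsilon)^{1/(p-1)}\big)$ if only a moment of order $p>1$ is bounded. The lower bounds rest on a rigidity theorem: on moves of size $O(\epsilon)$, every successful rule has log-linear odds to exponentially high precision. Rules that use only the means of a fixed number of samples need $\Theta(nK^n/\epsilon^2)$ samples even for bounded noise. Averaging also fails in channel assignment. We construct two-channel Rayleigh networks, with unrestricted mean gains, in which binary log-linear learning at any temperature $\tau$, with any polynomial sample size $N\ge1/\tau$, obtains a vanishing fraction of the optimal sum rate.

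## I. Introduction

Device-to-Device (D2D) links reuse cellular channels, and the sum rate of the network depends on how these channels are assigned. The expected rates are unknown and are observed only through fading. Ali, Coucheney and Coupechoux [1] model this situation as a *noisy potential game*. Their Binary Log-linear Learning Algorithm (BLLA) averages $N$ measurements and makes a logit decision at temperature $\tau$. They show that, for light-tailed noise, a sample size of order $\tau^{-3}$ makes the optimal assignments stochastically stable.

Stochastic stability concerns one fixed game as $\tau\to0$. A designer instead fixes a rule and needs it to work in an unknown game of a given size. This raises the question behind [1]: how many measurements per decision does near-optimal play require, and which rule should process them? We answer it for memoryless rules.

### A. Contributions

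The rules we study are memoryless, treat all moves alike, and are *responsive*: they accept non-worsening moves with probability at least $1/3$. Samples are independent. In the first three items, $n$ is large, $\epsilon$ is small, and $K$ is fixed.

- *Optimal sample size:* We bound the cost of the best rule from above and below in terms of the tail of the noise (Theorem 1). The bounds match for bounded, exponential, stretched exponential and polynomial tails. With exponential tails the cost is quadratic in $n$. With only a bounded $p$-th moment, every such rule has a cost exponential in $n$.

- *Rigidity:* We do not assume that the rule aims at a Gibbs distribution. We prove that near-optimality in all games forces log-linear odds on moves of size $O(\epsilon)$, up to a payoff error $O(\epsilon/K^{n-1})$ (Theorem 2).

- *Cost of averaging:* For bounded noise, the best rule based on two sample means needs $\Theta(nK^n/\epsilon^2)$ samples (Theorem 3).

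- *D2D networks:* With two channels, Rayleigh fading and suitably chosen mean gains, BLLA with polynomial $N\ge1/\tau$ loses almost the whole sum rate (Theorem 4). A sequential rule with $O(n^2/\epsilon^2)$ samples avoids this loss (Proposition 5).

### B. Related literature survey and comparison

Without noise, log-linear learning selects the potential maximizers [2], [3]. Sufficient sample sizes for noisy payoffs are given in [1], [4], and for simulated annealing in [5], [6]. Maddux et al. [7] prove finite-time guarantees, but their bound for noisy payoffs is informative only when the noise amplitude is exponentially small in $n$. Blume [8] studies which choice rules preserve equilibrium selection in two-action population games. Osawa [9] computes the bias that finite sampling adds to logit choice.

The closest work is that of Zhang, Cooper and De Sa [10] on minibatch Metropolis–Hastings. They show that an inexact stateless test can be arbitrarily wrong on a long enough line, and that efficient exact tests need quadratic batch sizes. We borrow their idea of accumulating a local error along a path. Their target distribution is prescribed, their samples are bounded, and the line can be as long as needed. Here only optimization is required, the noise may be unbounded, and the size of the game determines the answer.

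Chen et al. [11] show that high-accuracy log-concave sampling needs light-tailed gradients. Our tail classes and rare-outlier comparison resemble theirs. Theorem 2 explains why high accuracy is needed in a game even when $\epsilon$ is a constant.

Exact logit decisions from bounded samples are known [12]–[14]. Our algorithm combines the two-coin race of [13], the Poisson product estimator [15], and the acceptance function of Ceperley and Dewing [16]. We need a version whose cost is linear in the range of the samples when their variance is fixed, and we prove it in full. The network of Theorem 4 is inspired by Brownian ratchets [17].

Section II describes the network and Section III the games and rules. Section IV gives the algorithm and the sample complexity theorems. Section V returns to D2D networks, and Section VI concludes. Proofs are in the Appendix. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

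## II. D2D Cellular Network Model

### A. Channel Model

There are $n$ D2D links and $K\ge2$ channels. Each channel also carries one fixed cellular link. An assignment is a vector $a\in X=\{1,\dots,K\}^n$. One sample of the rate of link $l$ is
$$\hat\nu_l(a)=\log\Big(1+\frac{\sigma_{ll}H_{ll}}{1+\sum_{l'}\sigma_{l'l}H_{l'l}}\Big),$$
where $l'$ runs over the other links on the channel of $l$. The mean gains $\sigma_{l'l}\in(0,\infty)$ are normalized by the noise power. The fading variables $H_{l'l}$ are independent unit exponentials, redrawn for each sample.

### B. Problem Formulation

The goal is to maximize $\phi(a)=\mathbb E\sum_l\hat\nu_l(a)$, whose maximum is $\phi_{\max}$. In each slot, a D2D link and a trial channel are chosen uniformly. BLLA measures the sum rate of the two channels concerned $N$ times before the trial move and $N$ times after it. The difference $\hat\Delta$ of the two averages estimates the change in the link's marginal contribution. With rates normalized by $\phi_{\max}$ as in [1], the move is accepted with probability
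$$f\big(\hat\Delta/(\tau\phi_{\max})\big),\qquad f(x)=\frac1{1+e^{-x}}.$$
The *efficiency* of BLLA is $\mathbb E_\pi\phi/\phi_{\max}$, where $\pi$ is its stationary distribution.

## III. Noisy Potential Game Framework

A *noise family* $\mathcal Z$ is a set of mean-zero laws on $\mathbb R$ that contains the point mass $\delta_0$.

**Definition 1 (Noisy potential game).** A game over $\mathcal Z$ has random payoffs $\hat U_i(a)$, $a\in X$, such that each $\hat U_i(a)-\mathbb E\hat U_i(a)$ has its law in $\mathcal Z$. There is a function $\phi$ with $\max\phi-\min\phi\le1$ such that
$$\mathbb E\hat U_i(a')-\mathbb E\hat U_i(a)=\phi(a')-\phi(a)$$
whenever $a$ and $a'$ differ only in the action of player $i$.

A *comparison* is a pair $P=(P^0,P^1)$ of shifts of laws in $\mathcal Z$, describing the current and the trial payoff. Its *gain* $\Delta(P)$ is the mean of $P^1$ minus the mean of $P^0$, and we require $|\Delta(P)|\le1$. Its reverse is $\check P=(P^1,P^0)$.

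**Definition 2 (Rule).** A rule draws independent pairs from $P^0\otimes P^1$, stops at a randomized stopping time, and accepts or rejects. Its acceptance probability is $A(P)$. Its *cost* is the supremum over comparisons of the expected number of pairs. It is *responsive* if $A(P)\ge1/3$ whenever $\Delta(P)\ge0$.

A rule may depend on $n,K,\epsilon$ and $\mathcal Z$. It does not see earlier slots or the labels of players and actions. Some condition like responsiveness is needed, since otherwise a rule could lower its cost at will by skipping most slots.

In each slot a uniformly chosen player tries a uniformly chosen action and applies the rule. This defines a Markov chain on $X$.

**Definition 3 (Optimality).** A rule is *$\epsilon$-optimal* over $\mathcal Z$ if, in every game over $\mathcal Z$, every stationary distribution $\pi$ satisfies $\mathbb E_\pi\phi\ge\max\phi-\epsilon$.

A *tail function* is a map $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ and $\psi(1)=1$, such that $\psi(t)/t$ is nondecreasing and tends to infinity. The family $\mathcal Z_\psi$ consists of the mean-zero laws with $\mathbb E\psi(|Z|)\le1$. We write
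$$S=K^n,\qquad \Lambda=K^{n-1},\qquad s=\log S,\qquad B=s/\epsilon,$$
and, for $y\ge1$,
$$\mathsf N_\psi(y)=\sup\Big\{Bt+\frac{B^2t^2}{\psi(t)}\ :\ t\ge1,\ \psi(t)\le yt\Big\}.$$

## IV. Learning in Presence of Noise

We first describe the rule that attains our upper bound. Let $T$ and $V$ be the suprema of $t$ and of $t^2/\psi(t)$ over all $t\ge1$ with $\psi(t)\le 8St/\epsilon$. Put
$$\beta=2B,\qquad \mu=\beta(1+2T)+51\beta^2V,\qquad g(x)=\Phi(x-\tfrac12)+e^x\Phi(-x-\tfrac12),$$
where $\Phi$ is the standard normal distribution function. Let $D$ denote differentiation.

**Algorithm 1: Sequential log-linear decision**

1. Set $u=0$ and $R=1$, and let $\Pi(z)$ be the constant polynomial $1$.
2. Set $\lambda=5\mu R^{2/3}$. Add to $u$ an independent exponential variable of rate $\lambda$. If $u>1$, go to Step 5.
3. Draw one pair. Clip the trial payoff minus the current payoff to $[-1-2T,\,1+2T]$. Let $v$ be $\beta$ times the result.
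4. Multiply $\Pi(z)$ by $1+vz/\lambda$, add $v^2/\mu^2$ to $R$, and go to Step 2.
5. Compute $G_\pm=(\Pi(\pm D)g)(0)$. Accept with probability $G_+/4$ and reject with probability $G_-/4$. Otherwise go to Step 1.

Appendix C shows that $0\le G_\pm\le2$, so Step 5 is well defined.

### A. Optimal Number of Samples

In Theorems 1–3, $K\ge2$, $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, where $n_0$ and $\epsilon_0$ are absolute constants.

**Theorem 1.** *Let $\psi$ be a tail function.*

1. *Every responsive $\epsilon$-optimal rule over $\mathcal Z_\psi$ has cost at least $c\,\mathsf N_\psi(cK^{n-1}/\epsilon)$.*
2. *Algorithm 1 is responsive and $\epsilon$-optimal over $\mathcal Z_\psi$. Its cost is at most $C\,\mathsf N_\psi(8K^n/\epsilon)$.*

*Proof:* See Appendix C. ∎

Evaluating the suprema gives the following table. The implied constants are absolute in the first two rows. In the last two they depend on $K$ and on $\alpha$ or $p$.

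| Noise | $\psi(t)$ | Order of the optimal cost |
|---|---|---|
| Bounded by 1 | $t$ for $t\le1$, then $\infty$ | $B^2$ |
| Exponential tail | $te^{t-1}$ | $B^2$ |
| Stretched exponential, $0<\alpha<1$ | $te^{t^\alpha-1}$ | $B^2+B\log^{1/\alpha}(S/\epsilon)$ |
| Moment of order $p>1$ | $t^p$ | $B^2+B(S/\epsilon)^{1/(p-1)}$ |

For unbounded noise, [1] assumes a finite moment generating function. The table shows what this hypothesis buys. Under a uniform version of it, unbounded noise costs no more than bounded noise. Under a variance bound alone, the cost is of order $nK^n/\epsilon^2$, whatever robust estimator or stopping time is used.

### B. Near-Optimal Rules Are Log-linear

The lower bound follows from a structural result. Write
$$F(P)=\log\frac{A(P)}{A(\check P)},\qquad h=3\epsilon.$$

**Theorem 2.** *Let a rule be responsive and $\epsilon$-optimal over any noise family. Then there is a finite $\beta\ge s/h$ such that every comparison with $|\Delta(P)|\le48h$ satisfies*
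$$|F(P)-\beta\Delta(P)|\le\eta:=C_1\beta\epsilon/\Lambda,$$
*where $C_1\ge3$ is an absolute constant.*

*Proof:* See Appendix B. ∎

Thus a successful rule has a temperature, even if it was designed without one. Its odds must also respond to exponentially small changes in the mean payoff.

### C. Rules Based on Averages

An *averaging rule* draws a fixed number $N$ of pairs and accepts with a probability that is a measurable function of the two sample means. Let $\mathcal Z_\pm$ consist of the uniform laws on $\{-d,d\}$, $0\le d\le1$. BLLA, with acceptance probability $f(\hat\Delta/\tau)$, is an averaging rule. It is responsive over $\mathcal Z_\pm$ for all $\tau$ and $N$, and so is better response with fair tie-breaking.

**Theorem 3.** *Every responsive $\epsilon$-optimal averaging rule over $\mathcal Z_\pm$ has $N\ge cK^{n-1}s/\epsilon^2$. Conversely, BLLA with $1/\tau=2B$ and $N\ge8K^ns/\epsilon^2$ is $\epsilon$-optimal over all noise bounded by 1.*

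*Proof:* See Appendix D. ∎

A budget of order $K^ns/\epsilon^2$ suffices to estimate a common payoff at every profile to within $\epsilon$. For fixed $K$, an averaging rule must spend that much on each decision.

## V. Channel Assignment under Rayleigh Fading

The games behind Theorems 1–3 have arbitrary payoff tables and noise chosen by an adversary. A D2D network has only polynomially many parameters, and its noise is dictated by the fading. Averaging fails there too.

**Theorem 4.** *Let $n\ge2$ and $N_0\ge1$ be integers. For each of the following statements, there is a two-channel network with $n$ D2D links for which it holds.*

1. *For all $\tau,N$ with $1/\tau\le N\le N_0$ and $\tau\le1/(n^2\log n)$, the efficiency of BLLA is at most $C\log(nN_0)/n$.*
2. *For all $\tau,N$ with $1/\tau\le N\le N_0$, the efficiency of BLLA is at most $C\log(nN_0)\sqrt{(\log n)/n}$.*

*Proof:* See Appendix E. ∎

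With exact rates, the efficiency is at least $1-\tau n\log2$ by Lemma 2 below. The loss in part 1 is therefore caused by the noise.

For example, take $N=\lceil\tau^{-3}\rceil$, the order prescribed in [1]. For fixed $\delta>0$ and large $n$, a single network has efficiency $O(\delta)$ at every temperature between $e^{-\delta n}$ and $1/(n^2\log n)$. This is consistent with the stochastic stability theorem of [1], whose limit sets in at still lower temperatures. The mean gains of our networks span a very large range, and we do not claim that they arise from planar path loss.

**Proposition 5.** *Let $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. In any network of Section II, let $\bar\phi\ge\max\{\phi_{\max},n+K\}$ be known. Algorithm 1, applied to suitably scaled rates, achieves $\mathbb E_\pi\phi\ge\phi_{\max}-\epsilon\bar\phi$ with $O((n\log K)^2/\epsilon^2)$ expected samples per decision.*

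*Proof:* See Appendix F. ∎

## VI. Conclusions

We determined the order of the number of samples that a responsive memoryless rule needs in noisy potential games. The answer is governed by the tail of the noise, because near-optimality in all games forces almost exact log-linear odds. Sample means reach this precision only at exponential cost, and their bias can destroy the sum rate of a fading network. Our results concern stationary distributions and independent samples. They do not bound convergence times, and they do not cover rules that store measurements.

## Appendix

Auxiliary notation is local to each subsection.

### A. Two Lemmas on Stationary Distributions

Two profiles are *neighbors* if they differ in exactly one coordinate. Let $A_{xy}$ be the acceptance probability of the move $x\to y$, and set $A_{xy}=0$ for non-neighbors. All moves are proposed equally often. Hence, for a stationary $\pi$, the flows $\pi_xA_{xy}$ into and out of any set balance.

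**Lemma 1.** *Let $L\subseteq X$ and $W:L\to(0,\infty)$. Suppose that, for all $x,y\in L$,*
$$W_xA_{xy}\le(1+1/|L|)\,W_yA_{yx},\qquad \sum_{x'\notin L}A_{xx'}\le\rho .$$
*Suppose that a path in $L$ leads from $a$ to $z$, and that each of its steps has $W_xA_{xy}\ge\kappa W_a>0$. Then*
$$\pi_a\le e\,\big(W_a/W_z+|L|\rho/\kappa\big).$$

*Proof:* Normalize $W_a=1$ and put $r=\pi/W$. Since $r_z\le1/W_z$, we may assume $r_a>r_z$. Let $r^+>r^-$ be consecutive values of $r$ in $[r_z,r_a]$. Put $H=\{x\in L:r_x\ge r^+\}$ and $\Sigma=\sum_{x\in H,\,y\in L\setminus H}W_xA_{xy}$. The path leaves $H$, so $\Sigma\ge\kappa$.

The flow out of $H$ is at least $r^+\Sigma$. The flow into $H$ from $L\setminus H$ is at most $(1+1/|L|)r^-\Sigma$. The total flow into $L$ equals the flow out of $L$, which is at most $\rho$. Hence $r^+\le(1+1/|L|)r^-+\rho/\kappa$. Iterating this at most $|L|$ times gives the claim. ∎

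**Lemma 2.** *Suppose that $A_{xy}$ is within a factor $e^{\pm\zeta}$ of $f(\beta(\phi(y)-\phi(x)))$ for all neighbors $x,y$. Then $\max\phi-\mathbb E_\pi\phi\le(s+2S\zeta)/\beta$.*

*Proof:* For $\zeta=0$ the stationary law is $\pi^*\propto e^{\beta\phi}$. By the Markov chain tree theorem [18], $\pi_x$ is proportional to the sum, over spanning trees directed to $x$, of the product of their $S-1$ acceptance probabilities. Thus $\pi_x\le e^{2S\zeta}\pi_x^*$, and
$$2S\zeta\ge\sum_x\pi_x\log(\pi_x/\pi_x^*)\ge-s+\beta(\max\phi-\mathbb E_\pi\phi).\qquad∎$$

### B. Proof of Theorem 2

A *line* is a set of $K$ profiles that differ only in the action of one player. To define a game with potential $\phi$, it suffices to choose on each line payoff laws for that player whose means equal $\phi$ up to a constant. We use the following consequence of $\epsilon$-optimality.

> $(*)$ If the potential at one profile exceeds that at all others by at least $h=3\epsilon$, then this profile has stationary mass at least $2/3$.

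Let $E=(\delta_0,\delta_h)$, $b=F(E)$ and $\beta=b/h$.

*Step 1: A coarse estimate.* Let $P$ have gain $\Delta\in[0,210h]$, and let $0\le k\le211$ be an integer. Take profiles $z,z'$ at Hamming distance $n$. Set $\phi(z)=\Delta$, and $\phi(x)=h\,(k-\mathrm{dist}(x,z'))^+$ for $x\ne z$.

On each line through $z$, put $P^1$ at $z$ and $P^0$ elsewhere. On any other line where $\phi$ is not constant, one profile is higher than the rest by $h$. Put $\delta_h$ there. All remaining laws are $\delta_0$. For large $n_0$ and small $\epsilon_0$, this is a game in the sense of Definition 1.

Take $k=\lceil\Delta/h\rceil+1$. If $A(\check P)=0$, the point mass at $z$ is stationary, contrary to $(*)$. So $F(P)$ is finite, and in particular $b$ is finite. For every $k$, detailed balance now holds with weight $e^{F(P)}$ at $z$ and weight $e^{\beta\phi(x)}$ at each $x\neq z$. We apply $(*)$ three times.

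- With $P=E$ and $k=0$, we get $e^b\ge2(S-1)$. So $b\ge s$.
- With $k=\lceil\Delta/h\rceil+1$, we get $F(P)\le kb\le\beta\Delta+2b$.
- With $\Delta\ge h$ and $k=\lfloor\Delta/h\rfloor-1$, we get $F(P)\ge kb\ge\beta\Delta-2b$.

If $\Delta<h$, responsiveness gives $F(P)\ge-\log3\ge\beta\Delta-2b$. Since $F(\check P)=-F(P)$, every comparison with $|\Delta|\le210h$ satisfies
$$|F(P)-\beta\Delta|\le2b,\qquad e^{-3b-\beta\Delta^-}\le A(P)\le e^{2b-\beta\Delta^-},\tag{1}$$
where $\Delta^-=\max\{0,-\Delta\}$. The bounds on $A(P)$ follow from the bound on $F(P)$ and responsiveness.

*Step 2: Amplifying the error.* Let $|\Delta(P)|\le48h$ and $\gamma=F(P)-\beta\Delta(P)\neq0$. Reversing $P$ if necessary, we may assume $0<\gamma\le2b$. Put $J=\lceil53b/\gamma\rceil\le55b/\gamma$.

We form a sequence of comparisons and track the potential along it. Start at $50h$ and make a noiseless step to $0$. Then do the following $J$ times: make a step $P$, and return to $[0,h)$ by at most 48 steps $E$ or $\check E$. The sequence has at most $2+49J$ points. All points but the first have potential in $[-48h,49h)$.

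By [19], the neighbor graph on $X$ has an induced cycle of length at least $cK^{n-1}$, with $c$ absolute. It therefore has an induced path with at least $c\Lambda$ vertices. Suppose that $2+49J\le c\Lambda$. Place our sequence on an induced path $L=(x_0,\dots,x_\ell)$, and set $\phi=-160h$ off $L$.

A line meets $L$ in at most two profiles, and two such profiles are consecutive. We can therefore give each edge of $L$ its prescribed comparison and make all other payoffs noiseless.

Define $W_{x_0}=1$ and $W_{x_{j+1}}=W_{x_j}A_{x_jx_{j+1}}/A_{x_{j+1}x_j}$. The quantity $F-\beta\Delta$ is at least $-2b$ on the first step. It equals $\gamma$ on each step $P$ and vanishes on the other steps. Hence
$$\log W_{x_j}\ge\beta\phi(x_j)-52b,\qquad \log W_{x_\ell}\ge J\gamma-52b\ge b.$$
By (1),
$$\log\big(W_{x_j}A_{x_jx_{j+1}}\big)\ge\beta\min\{\phi(x_j),\phi(x_{j+1})\}-55b\ge-103b.$$
A move out of $L$ has gain in $[-210h,-112h]$, so it is accepted with probability at most $e^{-110b}$. As $S\le e^b$, Lemma 1 applies with $\rho=e^{-109b}$ and gives
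$$\pi_{x_0}\le e\,(e^{-b}+e^{-5b})<2/3.$$
This contradicts $(*)$. Therefore $2+49J>c\Lambda$, and so $\gamma\le Cb/\Lambda$. ∎

### C. Proof of Theorem 1

*Proof of the lower bound:* Let $N$ be the cost of the rule. Take $\beta,\eta$ from Theorem 2, and put $\delta=4\eta/\beta=4C_1\epsilon/\Lambda$. For large $n_0$ we have $\delta\le h$.

Suppose that $\Delta(P)=0$ and $\Delta(Q)=\delta$. Then $F(Q)-F(P)\ge\beta\delta/2$. Let
$$d=\max\{|A(Q)-A(P)|,\ |A(\check Q)-A(\check P)|\}.$$
Both $A(P)$ and $A(\check P)$ are at least $1/3$. So $d\le1/6$ implies $F(Q)-F(P)\le12d$. Since $\beta\ge B/3$ and $\delta B\le C$, we obtain
$$d\ge\min\{1/6,\ \beta\delta/24\}\ge c\,\delta B.\tag{2}$$

Fix $t\ge1$ with $\psi(t)\le t/(8\delta)$. Put $q=1/\psi(t)$ and $\theta=\delta/t\le q/8$. We make two choices of $P,Q$. In both, the current payoff is identically $0$.

*A rare outlier.* The trial payoff is $0$ under $P$. Under $Q$ it is $t/2$ with probability $2\theta$, and $0$ otherwise. Couple the two runs until the first outlier. The probability that an outlier occurs before the run under $P$ stops is at most $2\theta N$. The same holds for the reversed comparisons. So $d\le2\theta N$, and (2) gives $N\ge cBt$.

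*A small change of frequencies.* Under $P$, the trial payoff takes each of the values $\pm t/2$ with probability $q/4$. Under $Q$ these probabilities are $q/4\pm\theta$. Otherwise the payoff is $0$. The relative entropy of one sample is
$$\mathrm{KL}(P\|Q)=-\frac q4\log\Big(1-\frac{16\theta^2}{q^2}\Big)\le\frac{6\theta^2}q .$$
By Wald's identity and data processing, the relative entropy between the decisions is at most $6N\theta^2/q$. The same holds after reversal. Pinsker's inequality gives $d^2\le3N\theta^2/q$, and (2) gives $N\ge cB^2t^2/\psi(t)$.

Each noise variable used here has absolute value at most $t$ on an event of probability at most $q/2$, and at most $\delta$ otherwise. Thus $\mathbb E\psi(|Z|)\le1/2+\delta\le1$, as required. Taking the supremum over $t$ proves part 1. ∎

The upper bound needs two lemmas.

**Lemma 3.** *Let $\Pi(z)=\prod_j(1+\xi_jz)$ be a finite product with real $\xi_j$ and $\sum_j\xi_j^2\le1/5$. Then $0\le(\Pi(D)g)(x)\le2$ for all real $x$.*

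*Proof:* Let $G$ be standard normal and $\chi(u)=\min\{1,e^{u-1/2}\}$. Then $g(x)=\mathbb E\chi(x+G)$. So $g$ is increasing, $g\le1$, and $g(x+1)\le e\,g(x)$. The formula for $g$ shows that
$$g(x)=e^xg(-x),\qquad g(0)>0.6.\tag{3}$$
Hence $g(x)\ge0.6\min\{1,e^x\}$. Bounding one factor $\chi(u)$ by $1$ or by $e^{u-1/2}$ gives
$$\mathbb E\chi(x+G)^2\le\min\{g(x),\,e^xg(x+1)\}\le5g(x)^2.\tag{4}$$

Fix $x$ and put $x'=x+\sum_j\xi_j$. Differentiating the Gaussian density under the integral yields a function $J$, a polynomial times an exponential, such that
$$\big(\Pi(D)\,\mathbb E\chi_1(\cdot+G)\big)(x)=\mathbb E\big[J(G)\chi_1(x'+G)\big]$$
for every $\chi_1$ of at most exponential growth. The choice $\chi_1(u)=e^{z(u-x')-z^2/2}$ gives
$$\mathbb E\big[J(G)e^{zG-z^2/2}\big]=\prod_j(1+\xi_jz)e^{-\xi_jz}=:\sum_l q_lz^l .$$
Thus $\mathbb EJ(G)=1$, and the $q_l$ are the coefficients of $J$ in the Hermite polynomials.

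For complex $u$ we have $|1+u|^2\le e^{2\operatorname{Re}u+|u|^2}$. So the product has squared modulus at most $e^{|z|^2/5}$. Parseval's identity and integration in polar coordinates give
$$\mathbb EJ(G)^2=\sum_l l!\,q_l^2=\frac1\pi\int_{\mathbb C}\Big|\sum_lq_lz^l\Big|^2e^{-|z|^2}\,d^2z\le\frac54 .$$
So $J(G)$ has variance at most $1/4$. By (4), $\chi(x'+G)$ has variance at most $4g(x')^2$. The Cauchy–Schwarz inequality yields $|(\Pi(D)g)(x)-g(x')|\le g(x')$. ∎

**Lemma 4.** *Suppose that the values $v$ in Algorithm 1 are i.i.d. with mean $x$, $|v|\le\mu$ and $\mathbb Ev^2\le\mu$. Then the algorithm accepts with probability $f(x)$ and draws $O(\mu)$ pairs in expectation.*

*Proof:* Consider one pass through Steps 1–5. Let $R_j$ be the value of $R$ after $j$ samples, and let $\xi_j$ be the $j$-th value of $v/\lambda$. We have $0\le R_j-R_{j-1}\le1$. The rates therefore grow sublinearly in $j$, and the pass ends almost surely. Moreover,
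$$25\sum_j\xi_j^2=\sum_j\frac{R_j-R_{j-1}}{R_{j-1}^{4/3}}\le\int_1^\infty r^{-4/3}dr+\sum_j\big(R_{j-1}^{-4/3}-R_j^{-4/3}\big)\le4 .$$
So Lemma 3 applies at all times.

Let $\Pi_u$ be the polynomial at clock time $u$, and put $M_u=(\Pi_u(D)g)((1-u)x)$. Between samples, $M_u$ has derivative $-x\,(\Pi_u(D)g')((1-u)x)$. Jumps occur at rate $\lambda$ and have mean $(x/\lambda)(\Pi_u(D)g')((1-u)x)$. The two contributions cancel, so $M$ is a local martingale. It lies in $[0,2]$, so it is a martingale. Hence $\mathbb EG_+=M_0=g(x)$. Replacing $v$ by $-v$ gives $\mathbb EG_-=g(-x)$.

By (3), a pass decides with probability $(g(x)+g(-x))/4\ge0.15$. Given that it decides, it accepts with probability $g(x)/(g(x)+g(-x))=f(x)$.

Finally, $R$ has drift $\lambda\,\mathbb Ev^2/\mu^2\le5R$. So $\mathbb ER\le e^5$ at all clock times $u\le1$, and a pass uses $\mathbb E\int_0^1\lambda\,du\le5e^5\mu$ pairs on average. Wald's identity completes the proof. ∎

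*Proof of the upper bound:* Put $y=8S/\epsilon$. Write the payoff difference as $Y=\Delta+Z'-Z$, and let $\tilde Y$ be its clipped value. For $t>T$ we have $t\le\psi(t)/y$. Hence
$$\mathbb E|Y-\tilde Y|\le\mathbb E(|Z|-T)^++\mathbb E(|Z'|-T)^+\le2/y.$$

The definitions give $T/y\le V$. It follows that $\min\{t,T\}^2\le V\psi(t)$ for all $t\ge1$. This is immediate if $\psi(t)\le yt$, and otherwise $\psi(t)\ge yT$. So $\mathbb E\min\{|Z|,T\}^2\le1+V\le2V$. Since
$$|\tilde Y|\le1+2\min\{|Z|,T\}+2\min\{|Z'|,T\},$$
we get $\mathbb E\tilde Y^2\le51V$.

By Lemma 4, the acceptance probability is $f(\beta\,\mathbb E\tilde Y)$ and the cost is $O(\mu)=O(\mathsf N_\psi(y))$. As $\log f$ is 1-Lipschitz, Lemma 2 applies with $\zeta=2\beta/y=s/(2S)$. It bounds the loss by $2s/\beta=\epsilon$. If $\Delta\ge0$, the acceptance probability is at least $e^{-\zeta}/2\ge1/3$. ∎

### D. Proof of Theorem 3

*Proof of the upper bound:* Let $\beta=2B$, $x=\beta\Delta$ and $Z=\beta(\hat\Delta-\Delta)$. Hoeffding's lemma gives $\mathbb Ee^{\theta Z}\le e^{\theta^2\beta^2/N}$. Also $\mathbb EZ^2\le2\beta^2/N$.

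The function $\log f$ has first derivative in $[0,1]$ and second derivative in $[-1/4,0]$. Its tangent at $x$ gives $\mathbb Ef(x+Z)\le f(x)e^{\beta^2/N}$. Jensen's inequality gives $\mathbb Ef(x+Z)\ge f(x)e^{-\mathbb EZ^2/8}$. Now apply Lemma 2 with $\zeta=\beta^2/N\le s/(2S)$. ∎

*Proof of the lower bound:* Take $\beta,\eta$ from Theorem 2, and let $b=\beta h\ge s$. For large $n_0$ we have $e^{-b}\le\eta\le b/100$.

We first show that $N\ge b$. Let the current payoff be $0$, and let the trial payoff be uniform on $\{-6h,0\}$. With probability $2^{-N}$ both sample means are $0$, so $A\ge2^{-N}/3$. Theorem 2 gives $A\le e^{-3b+\eta}$, and the claim follows.

Put $v=\min\{b,\beta^2/N\}\le N$, and choose $d\le1$ with $\beta^2d^2/N=v$. Let $Z$ be $\beta$ times the mean of $N$ independent uniform signs $\pm d$. Its moment generating function is
$$M(\theta)=\cosh^N\big(\theta\sqrt{v/N}\big)\le e^{\theta^2b/2}.$$

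Let $g_1(x)$ and $g_2(x)$ be the acceptance probabilities at the sample means $(0,x/\beta)$ and $(x/\beta,0)$. Put $u_1(x)=e^{-2x/3}g_1(x)$ and $u_2(x)=e^{x/3}g_2(x)$. Apply Theorem 2 to the current payoff $0$ and the trial payoff $x/\beta$, first without noise and then with noise $\pm d$ on the trial payoff. For $|x|\le48b$ this gives
$$e^{-\eta}u_2(x)\le u_1(x)\le e^\eta u_2(x),\tag{5}$$
$$\mathbb E\big[e^{2Z/3}u_1(x+Z)\big]\le e^\eta\,\mathbb E\big[e^{-Z/3}u_2(x+Z)\big].\tag{6}$$
By (5), $u_1(x)\le e^{\eta-|x|/3}$ on this interval. Responsiveness gives $I:=\int_{-48b}^{48b}u_1\ge1/3$. We integrate (6) over $|x|\le24b$.

On the left, keep only the event $|Z|\le12b$. On it, the integral of $u_1(x+Z)$ is at least $I-6e^{\eta-4b}$. Also,
$$\mathbb E\big[e^{2Z/3};|Z|>12b\big]\le e^{-4b}\,\mathbb Ee^{|Z|}\le2e^{-3b}.$$
The left side is therefore at least $M(2/3)\,I\,(1-O(e^{-3b}))$.

On the right, the event $|Z|\le24b$ contributes at most $e^{2\eta}M(1/3)I$, by (5). Since $g_2\le1$, its complement contributes at most $3e^{\eta+8b}\Pr(|Z|>24b)=O(e^{-3b})$.

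Hence $\log\big(M(2/3)/M(1/3)\big)\le2\eta+O(e^{-3b})\le3\eta$. On the other hand, $M(2/3)\ge M(1/3)^2$, and $\log M(1/3)\ge v/20$ because $v\le N$. So $v\le60\eta<b$, which forces $v=\beta^2/N$. We conclude that
$$N\ge\beta^2/(60\eta)\ge c\Lambda s/\epsilon^2.\qquad∎$$

### E. Proof of Theorem 4

Noise multiplies the probability of a large downward step by a factor slightly above one. A cycle with two downward steps and one upward step therefore turns on average. We connect such a cycle, through a train of reducing gears, to a group of links that carries almost all of the sum rate.

We prove the following statement, where $C_2$ is a large absolute constant.

> Let $m\ge2$ be an integer and $n\ge C_2m$. There is a network with efficiency at most $C\log(mN_0)/m$ whenever $1/\tau\le N\le N_0$ and either $\tau\le1/(C_2m^2\log n)$ or $\tau\ge4/n$.

Part 1 follows with $m=\lfloor n/C_2\rfloor$. Part 2 follows with $m=\lfloor\sqrt{n/(4C_2\log n)}\rfloor$, for which the two ranges of $\tau$ overlap. Bounded $n$ is covered by enlarging $C$.

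The statement is trivial unless $\log(mN_0)\le cm$. We may thus assume that $m$ is large and that $k:=2+\lceil\log_2(N_0m^4)\rceil\le m$. Put $w=m^2$ and $Y=2^{k-2}\ge N_0w^2$.

We may also use the gains $0$ and $\infty$. Indeed, replace them by $\delta$ and $1/\delta$, and let $\delta\to0$. The expected rates converge. The acceptance probabilities converge to positive limits, uniformly over $N\le N_0$ and $0\le1/\tau\le N_0$. So the efficiencies converge uniformly.

*Step 1: The network.* All cross gains are $0$ or $\infty$. We say that $l'$ *blocks* $l$ if $\sigma_{l'l}=\infty$.

There are *gears* $0,\dots,k$, whose *home channels* alternate. Gears $j\le k-2$ have positions $0,\dots,8$. Gear $k-1$ has positions $0,\dots,m+1$, and gear $k$ has positions $0,\dots,m$. Let $r_0=r_{k-1}=1$, and let $r_j=2$ for $0<j<k-1$. Position $p$ of gear $j$ *meshes* with position $p'$ of gear $j+1$ if
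$$d_j:=p-r_jp'\in\{0,\dots,r_j\},$$
where the difference is taken modulo 9 when $j\le k-2$.

Each position has a link called the *tooth* $(j,p)$. For $j\ge1$ it also has a link called the *wire* $(j,p)$. This makes $n_1\le22m$ links. The remaining $n_2\ge n/2$ D2D links are *idle*. Tooth $(j,p)$ is blocked by exactly the following links:

- the cellular link that is not on its home channel;
- the teeth $(j,p')$ with $p'<p$;
- the wire $(j,p)$, if $j\ge1$;
- the wires $(j+1,p')$ such that $p'$ does not mesh with $p$;
- all idle links, if $j=k$.

Only teeth have nonzero direct gain. The logarithm of this gain is
$$\omega(j,p)=\begin{cases}(14-(p\bmod3))\,w,&j=0,\\ 14w,&0<j<k,\\ (14+m-p)\,w,&j=k.\end{cases}$$

A tooth is *clear* if no link on its channel blocks it. Only the lowest-numbered tooth that is on its home channel can be clear in each gear. If $(j,p)$ is clear, gear $j$ is *engaged at $p$*. Two consecutive engaged gears mesh, because the wire of the higher gear's position must be on the home channel of the lower gear.

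Let $\Omega(a)$ be the sum of $\omega$ over the clear teeth. For $\sigma\ge1$ we have $|\mathbb E\log(1+\sigma H)-\log\sigma|\le1$. So $|\phi-\Omega|\le k+1$, and $mw\le\phi_{\max}\le16mw$.

Call a profile *good* if gear $k$ is engaged at a position at most $m-10$. Every other profile has $\phi\le Ckw$. It therefore suffices to prove that $\pi(\text{good})\le1/m$.

*Step 2: High temperatures.* Let $\tau\ge4/n$. Let $q_i$ be the stationary probability that exactly $i$ idle links are on the home channel of gear $k$. For $i\ge1$, a move between counts $i$ and $i+1$ changes no rate law, so it is accepted with probability $1/2$. Flow balance shows that $q_i$ is proportional to $\binom{n_2}{i}$ for $i\ge1$. Thus $q_1\le n_2/(2^{n_2}-1)$.

We have $\log f(x)\ge-\log2-x^-$ and $\mathbb E\hat\Delta^-\le\phi_{\max}$. By Jensen's inequality, every move is accepted with probability at least $e^{-1/\tau}/2$. Flow balance between counts $0$ and $1$ gives
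$$\pi(\text{good})\le q_0\le4e^{1/\tau}2^{-n/2}\le1/m.$$

From now on let $\tau\le1/(C_2m^2\log n)$. Put $t=1/(\tau\phi_{\max})$ and $b=tw$. Then $b\ge(C_2/16)\,m\log n$ and $t/N\le1/4$.

*Step 3: Coordinates.* Let $L$ be the set of profiles in which all gears are engaged. The channels of the idle links are then determined, so $|L|\le2^{n_1}$. On $L$, let $y_k$ be the position of gear $k$, and put $y_j=r_jy_{j+1}+d_j$ for $j<k$. Then $y_{k-1}$ is the position of gear $k-1$, and each $y_j$ is congruent modulo 9 to the position of gear $j$. Unrolling the recursion gives
$$0\le y_0-Yy_k\le3Y.\tag{7}$$

A move within $L$ changes the position of at most one gear, say $j$. We claim that it then changes $y_j$ by $\pm1$ and changes no other coordinate.

The higher coordinates are clearly unchanged. For $j=0$ the claim follows from $r_0=1$. For $j\ge1$, the coordinate $y_{j-1}$ is unchanged. This is clear if $j=k$. If $j<k$, then $y_j$ changes by at most 2, so $y_{j-1}$ changes by at most 6, and this change is a multiple of 9. The lower coordinates are then unchanged too. Finally, $r_{j-1}y_j=y_{j-1}-d_{j-1}$ changes by at most $r_{j-1}$, which proves the claim.

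Define $\Xi=\lfloor y_0/3\rfloor+(y_0\bmod3)+y_k$. A move within $L$ that lowers $\Omega$ lowers it by $w$ or $2w$, and raises $\Xi$ by exactly 1. A move that preserves $\Omega$ also preserves $\Xi$ and the law of the sum rate, so it is accepted with probability $1/2$.

*Step 4: Acceptance probabilities.* For $\sigma\ge1$ and $|z|\le1/2$,
$$\mathbb E(1+\sigma H)^z=\sigma^ze^{1/\sigma}\int_{1/\sigma}^\infty u^ze^{-u}du=\sigma^z\,\Gamma(1+z)\big(1+O(\sigma^{-1/2})\big).$$
Consider a move $a\to a'$ between profiles with $\ell$ and $\ell'$ clear teeth. All teeth have $\sigma\ge e^{12w}$, and $N\le2^m$. So, for $\theta\in\{t,2t\}$,
$$\mathbb Ee^{\theta\hat\Delta}=\big(1+O(e^{-w})\big)\,e^{\theta(\Omega(a')-\Omega(a))}\,\Gamma(1+\theta/N)^{N\ell'}\,\Gamma(1-\theta/N)^{N\ell}.\tag{8}$$

Since $|\log\Gamma(1+z)|\le2|z|$, the logarithm of the product of Gamma factors has absolute value at most $8(k+1)t\le b/8$. For $a,a'\in L$ and $\theta=t$, this logarithm equals
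$$\gamma:=N(k+1)\log\big(\Gamma(1+t/N)\Gamma(1-t/N)\big)\ge t^2/N.$$
The inequality follows from $\Gamma(1+z)\Gamma(1-z)=\prod_{i\ge1}(1-z^2/i^2)^{-1}$. In particular, $\gamma\le b/8$ and $\gamma Y\ge b^2\ge6b$.

Put $W=e^{t\Omega+\gamma\Xi}$ on $L$. Let $a\to a'$ be a move in $L$ that lowers $\Omega$. By (8) and $e^x-e^{2x}\le f(x)\le e^x$,
$$A_{aa'}=\big(1+O(e^{-w}+e^{-b/2})\big)\frac{W_{a'}}{W_a},\qquad A_{a'a}=1-A_{aa'}=1-O(e^{-b/2}).$$
For large $m$ and $C_2$, these errors are much smaller than $2^{-22m}\le1/|L|$. So the first hypothesis of Lemma 1 holds.

A move out of $L$ disengages a gear and leaves the engaged gears in place. It lowers $\Omega$ by at least $12w$. By (8), the second hypothesis holds with $\rho=e^{-11b}$.

*Step 5: Good profiles in $L$.* Start from a good $a\in L$, and set $d_k=y_k$ and $r_k=m$. Repeatedly take the least $j$ with $d_j<r_j$ and increase $y_j$ by 1. This raises $d_j$ by 1 and, if $j\ge1$, turns $d_{j-1}=r_{j-1}$ into $0$. So the gears still mesh. The process ends at a profile $z$ with $y_k=m$.

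Each such change of gear $j$, from position $p$ to position $p'$, can be made by single moves within $L$. First move the wires that block $(j,p')$ off the home channel of gear $j$. Since $p'$ meshes with the adjacent gears, this blocks no clear tooth. If $p'<p$, move tooth $p'$ home. If $p'>p$, move the teeth strictly between them away, move tooth $p'$ home, and then move tooth $p$ away.

Let $x$ be a profile on the resulting path at which $y_k$ has advanced by $i$. The coordinate $y_0$ never decreases, so by (7) it has advanced by at least $(i-3)^+Y$. Hence
$$\log\frac{W_x}{W_a}\ge-(i+2)b+\gamma\Big(\frac{(i-3)^+Y}3-2\Big)\ge\big(2(i-3)^+-i-3\big)\,b .$$
This is always at least $-6b$. At $z$ we have $i\ge10$, so it is at least $b$.

No step of the path lowers $\Omega$ by more than $w$, so each step is accepted with probability at least $e^{-2b}$. Lemma 1, with $\kappa=e^{-8b}$ and $|L|\le e^b$, gives $\pi_a\le6e^{-b}$.

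*Step 6: The other good profiles.* Take a good profile outside $L$. Let $j<k$ be its highest disengaged gear, and choose a position $p$ of gear $j$ that meshes with gear $j+1$. Make the following moves in order, stopping as soon as gear $j$ is engaged.

1. Move the wires of gear $j+1$ that block $(j,p)$ to the home channel of gear $j+1$.
2. Make $(j,p)$ the lowest-numbered tooth of gear $j$ on its home channel.
3. If $j\ge1$, move the wire $(j,p)$ off that channel.

Only the last move made changes the set of clear teeth. It adds a tooth of gear $j$. It may remove the tooth of gear $j-1$, whose gain is no larger. In every move, $\hat\Delta$ therefore stochastically dominates a symmetric variable, and the acceptance probability is at least $1/2$.

Repeating this for the lower gears leads to a good profile of $L$ in at most $2n_1$ moves. Along each move $x\to x'$, flow balance at $x'$ gives $\pi_x\le2n\,\pi_{x'}$. There are at most $2^{n_1}$ good profiles. For large $C_2$ we conclude that
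$$\pi(\text{good})\le2^{n_1}(2n)^{2n_1}\cdot6e^{-b}\le1/m.\qquad∎$$

### F. Proof of Proposition 5

Each rate has the form $\log U-\log U'$, where $U$ and $U'$ are each 1 plus a nonnegative combination of unit exponentials. The ratio $U/\mathbb EU$ is a convex combination of 1 and unit exponentials. By Jensen's inequality,
$$\mathbb E(U/\mathbb EU)^{1/2}\le1,\qquad \mathbb E(U/\mathbb EU)^{-1/2}\le\Gamma(1/2).$$
So each centered logarithm has an exponential tail with absolute constants.

A measured sum rate involves at most $2(n+K)$ such logarithms. The function $\psi(t)=te^{t-1}$ is convex. Hence, after all rates are divided by $C\bar\phi$ for a large enough $C$, the noise lies in $\mathcal Z_\psi$ and the potential has range at most one.

The proof of Theorem 1, part 2, uses only that each move is decided from a comparison whose gain is the change of potential. Applying it with accuracy $\epsilon/C$ gives the result. ∎
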